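# Bicriteria Approximation Algorithms for k-Curve Center

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $P$ be a set of $n$ points in $\mathbb R^d$. We study the problem of covering $P$ by $k$ tubes of radius $w$ whose axes are curves of curvature at most $\kappa$ and length at most $\ell$. We assume that $\ell\ge\operatorname{diam}P$, that $\kappa\ell$ is bounded by a constant, and that $k$, $d$ and $\varepsilon>0$ are fixed. We give a deterministic $O(n\log n)$-time algorithm that either certifies that no such cover exists, or finds $k$ tubes whose axes have curvature $O(\kappa)$ and length at most $(1+\varepsilon)\ell$. Their radius is $(1+\varepsilon)w$ in the plane and $(2+\varepsilon)w$ in higher dimensions. We obtain the same radii for covering time-stamped points by $k$ trajectories with bounded $m$th derivative, again relaxing the bound by a constant factor.

Unlike $k$-line center, neither problem is likely to have a near-linear approximation scheme in $\mathbb R^3$. Under the Exponential Time Hypothesis, time $g(k)n^{o(k/\log k)}$ does not suffice for a radius factor below $\sqrt2$, even if the curvature or acceleration may grow by any computable function of $k$. For trajectories of bounded acceleration in the maximum norm, this holds for every factor below $2$, so there the threshold is exactly $2$.

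## 1 Introduction

**Problem statement and motivation.** The $k$-line center problem asks for $k$ cylinders of smallest common radius that cover a point set $P\subset\mathbb R^d$, $d\ge2$. We ask what happens when the axes may bend, and consider two versions of the question.

An *arc* is a $C^1$, piecewise $C^2$ curve in $\mathbb R^d$. A *$(\kappa,\ell,w)$-cover* of $P$ consists of $k$ arcs, each of curvature at most $\kappa$ and length at most $\ell$, such that every point of $P$ is within Euclidean distance $w$ of one of them. Arcs may cross themselves and each other. A length bound is needed, since otherwise one arc can visit all of $P$.

In the second version the first coordinate is time, and we write points as $(t,x)$ with $x\in\mathbb R^{d-1}$. Fix $m\ge1$, and let $\|\cdot\|$ be the Euclidean or the maximum norm. An *$M$-trajectory* is a $C^{m-1}$, piecewise $C^m$ map $f:\mathbb R\to\mathbb R^{d-1}$ with $\|f^{(m)}\|\le M$. It *covers* $(t,x)$ *with radius* $w$ if $\|f(t)-x\|\le w$. An *$(M,w)$-cover* of $P$ consists of $k$ $M$-trajectories that together cover $P$ with radius $w$. For $m=2$, such a cover explains unlabeled noisy observations by $k$ targets of bounded acceleration.

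Both families of shapes are infinite-dimensional. In particular, the number of segments needed to follow one axis to within $w$ is unbounded.

**Previous results.** Agarwal, Procopiuc and Varadarajan [1] gave a $(1+\varepsilon)$-approximation for $k$-line center in $O(n\log n)$ expected time. They showed that a constant-size subset certifies every cover up to a small expansion, and they proposed looking for certificates for more complicated shapes. Such subsets do not exist for two slabs in $\mathbb R^3$ [11], although polylogarithmic ones exist on polynomial-size grids [7, 17]. See [2, 3] for recent work on lines.

For a single function, testing subsets of bounded size is the *finiteness principle* of Whitney [18] and Fefferman [8]; see also [9]. Fefferman and Klartag [10] fit one $C^m$ function to data in $O(n\log n)$ time, up to constant factors. With $k>1$ curves one must also decide which curve takes which point, and convexity is lost. Thorpe and Johansen [16] study this coupled problem statistically.

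For bounded speed ($m=1$) and $w=0$, the problem is solved by Dilworth's theorem [5]; see [15]. Dey, Rossi and Sidiropoulos [4] treat a discrete bounded-speed model by network flow in $O(n^3)$ time, doubling the radius and relaxing the speed. These methods depend on feasibility being a condition on pairs of points, which fails for $m\ge2$.

Van der Hoog et al. [13] showed that one $k$-center solution can be moved continuously to another at twice the radius. We use their maximal-matching argument in Lemma 3.4, and their polygon and diamond configurations in Section 5.

**Our results and techniques.** Put $\rho_2=1$ and $\rho_d=2$ for $d\ge3$. Fix $k,d,m,\varepsilon$, and let $M,\kappa,w>0$.

* In $O(n\log n)$ time we find a $(CM,(\rho_d+\varepsilon)w)$-cover, or $O(1)$ points that have no $(M,w)$-cover (Theorem 4.1).
* If $\ell\ge\operatorname{diam}P$ and $\kappa\ell$ is bounded by a constant, then in $O(n\log n)$ time we find a $(C\kappa,(1+\varepsilon)\ell,(\rho_d+\varepsilon)w)$-cover, or $O(1)$ points that have no $(\kappa,\ell,w)$-cover (Theorem 4.3).
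* Let $d=3$ and $m=2$, and assume the Exponential Time Hypothesis (ETH). For no computable $C=C(k)$ does time $g(k)n^{o(k/\log k)}$ allow a radius factor below $2$ for trajectories in the maximum norm, or below $\sqrt2$ for Euclidean trajectories or arcs (Theorem 5.2).

The constant $C$ depends on the fixed parameters and is large. For Euclidean trajectories with $d=3$ and $m=2$, any guarantee based on constant-size subsets needs $C=\Omega(k)$ and a radius factor that tends to $2$ as $k$ grows (Proposition 5.1).

The method of [1] does not apply directly. The VC-dimension is infinite, and a curve can leave the data between the points of any small subset. We therefore ask less of a certificate: curves that cover it need only be *reroutable* into a cover of $P$. To construct one, we cut time into minimal blocks that $k-1$ curves cannot handle, and shrink the blocks recursively. Over sufficiently many blocks, Hall's theorem matches the curves of any two solutions in nearby pairs. This lets us splice local solutions together.

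Section 2 collects the tools, Section 3 constructs the certificates, Section 4 gives the algorithms, and Section 5 proves the lower bounds.

## 2 Preliminaries

We assume $0<\varepsilon\le1/2$. We work on a real RAM that solves semialgebraic systems of constant complexity in constant time. Constants in running times depend on all fixed parameters. Other implied constants in Sections 2 and 3 depend only on $m$, $d$ and the constant $b$ in (S) below. Families of curves are multisets.

A *polynomial* is a polynomial map $\mathbb R\to\mathbb R^{d-1}$ of degree less than $m$. We write $J_sf$ for the Taylor polynomial of $f$ at $s$ of degree less than $m$. The *$\beta$-expansion* of an interval $I$ extends it by $\beta|I|$ at each end. Suppose a polynomial satisfies $\|q\|\le D$ on $I$. Markov's inequality gives $\|q^{(i)}\|=O(D/|I|^i)$ on $I$, and hence $\|q\|\le(1+O(\beta))D$ on the $\beta$-expansion, for $\beta\le1$.

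**Definition 2.1** Trajectories $f,g$ are *$\Lambda$-close* on $I$ if $\|(f-g)^{(i)}\|\le\Lambda|I|^{m-i}$ on $I$ for $0\le i\le m$. Fix a real polynomial $\theta$ that increases from $0$ to $1$ on $[0,1]$ and whose derivatives of orders $1,\dots,m$ vanish at both ends. The *blend* of $f$ into $g$ over $I=[t_0,t_1]$ is
$$f+\theta\big((t-t_0)/|I|\big)\,(g-f).$$

If $f$ and $g$ are $\Lambda$-close on $I$, the blend has $m$th derivative at most $\|f^{(m)}\|+O(\Lambda)$. They are also $\Lambda(|I|/|I'|)^m$-close on any subinterval $I'$.

**Definition 2.2** A family $F'$ is a *rerouting* of $F$ within a closed interval $I$ if $|F'|=|F|$, the families agree to the left of $I$, and they agree up to order to the right of $I$.

**Lemma 2.3 ([1, Lemma 3.1])** *For every finite $Z\subset\mathbb R$, integer $h\ge1$ and $0<\beta\le1/2$, there is a subset of size $(h/\beta)^{O(h)}$ such that, whenever $h$ intervals cover it, their $\beta$-expansions cover $Z$.*

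For fixed $h$ and $\beta$, the recursion in [1] builds this subset in $O(|Z|)$ time.

## 3 Existence of Small Certificates

Over a short time a trajectory is nearly a polynomial, so we begin with polynomials. The first lemma adapts [1, Lemma 3.2] and makes it constructive.

**Lemma 3.1** *Given a nonempty finite set $X\subset\mathbb R^d$, $r>0$ and $0<\eta\le1/2$, we can compute in $O(|X|\log|X|)$ time a nonempty $Y\subseteq X$ of size $(k/\eta)^{O(k)}$ with the following property. If at most $k$ polynomials cover $Y$ with radius $r$, they cover $X$ with radius $(1+\eta)r$. The same holds for lines and Euclidean distance.*

**Proof:** Split $X$ in half and recurse. If one of the two resulting subsets cannot be covered by $k$ polynomials with radius $r$, return it. Otherwise we obtain $2k$ polynomials that cover $X$ with radius $2r$.

Let $\beta$ be a small multiple of $\eta$. Translate these polynomials by the vectors of a $\beta r$-net of the ball of radius $2r$. Assign each point to a translate $g$ that covers it with radius $\beta r$. For each $g$, apply Lemma 2.3 with $h=O(k)$ to the times of its points, and put one of these points into $Y$ for each selected time. This step takes linear time.

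Suppose $F$ covers $Y$ with radius $r$, and fix $g$. The sets $\{t:\|f(t)-g(t)\|\le(1+\beta)r\}$, $f\in F$, clipped to the time range of $X$, form $O(k)$ intervals that contain the selected times. Their $\beta$-expansions contain all times assigned to $g$. On each expansion the corresponding $f$ satisfies $\|f-g\|\le(1+O(\beta))r$, and the claim follows.

For lines, replace the time of a point by its projection on $g$. The distance to a line $f$ is the norm of an affine function along $g$, so the same argument applies. □

Let $M,w>0$, $\eta=\varepsilon/10$ and $\rho=(1+\eta)^2$. We take $w$ as the unit of space and $\delta=\frac13(\eta w/M)^{1/m}$ as the unit of time. Then $M=\eta/3^m\le1$, and an $M$-trajectory $f$ is within $\eta$ of $J_sf$ on $[s-3,s+3]$.

Choose *sites* $s_1<s_2<\cdots$ greedily: $s_1$ is the earliest time in $P$, and $s_{i+1}$ is the earliest time in $P$ that is at least $s_i+1$. Let $X_s$ be the set of points with times in $[s-2,s+2]$. Each point lies in at most five of these sets. Let $Y_s\subseteq X_s$ be given by Lemma 3.1 with $r=1+\eta$.

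A polynomial *serves* a point if it covers it with radius $1+\eta$. A family $F$ *serves* a site $s$ if every point of $Y_s$ is served by $J_sf$ for some $f\in F$. Thus every $(M,w)$-cover of $Y_s$ serves $s$. Lemmas 3.2 and 3.3 use only one property of serving, which here holds with $b=2$:

(S) If $q$ serves $(t,x)$, then $\|q(t)-x\|\le b$.

Set $L=5mk^2$.

**Lemma 3.2** *Let $\lambda\ge1$ and $1\le j\le k$. Let $U$ be a union of $L$ disjoint sets of sites, none of which can be served by fewer than $j$ $\lambda$-trajectories. Let $F$ and $G$ be families of $\lambda$-trajectories that both serve $U$, with $|F|\le k$ and $|G|=j$. Then there is an injection $\pi:G\to F$ such that each $g$ is $O(\lambda)$-close to $\pi(g)$ on every bounded interval containing $U$.*

**Proof:** Say that $f\in F$ and $g\in G$ *meet* at $s\in U$ if $J_sf$ and $J_sg$ serve a common point of $Y_s$. Call the pair *heavy* if it meets at $5m$ or more sites. The other pairs meet at fewer than $L$ sites in total. So one of the $L$ sets, say $W$, contains only meetings of heavy pairs.

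Let $A\subseteq G$, and let $N(A)\subseteq F$ be its set of heavy partners. Then $(G\setminus A)\cup N(A)$ serves $W$, so $|N(A)|\ge|A|$. Hall's theorem gives an injection along heavy pairs.

Let $(f,g)$ be heavy and put $u=f-g$. If they meet at $s$, then (S) and Taylor's theorem give $\|u(t)\|=O(\lambda)$ for some $t\in[s-2,s+2]$. Taking every fifth meeting site gives $m$ such times, pairwise at least $1$ apart.

Let $I\supseteq U$, so $|I|\ge1$. Let $q$ interpolate $u$ at these $m$ times. Lagrange's formula gives $\|q^{(i)}\|=O(\lambda|I|^{m-1-i})$ on $I$. Each coordinate of $u-q$ has $m$ zeros within distance $2$ of $I$, so by Rolle's theorem each of its derivatives of order less than $m$ has a zero there. Integrating the bound $\|u^{(m)}\|\le2\lambda$ gives $\|(u-q)^{(i)}\|=O(\lambda|I|^{m-i})$ on $I$. □

A set $T$ of sites *passes the $(j,\lambda)$-test* if there are polynomials $q_{a,s}$, for $1\le a\le j$ and $s\in T$, such that

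* each point of $Y_s$ is served by some $q_{a,s}$, and
* $\|q_{a,s}-q_{a,s'}\|\le2\lambda(s'-s)^m$ on $[s,s']$ for consecutive $s<s'$ in $T$.

If $j$ $\lambda$-trajectories serve $T$, then $T$ passes, by Taylor's theorem. If $T$ passes, blending consecutive polynomials gives $j$ $c_0\lambda$-trajectories that serve $T$, where $c_0\ge1$ is a constant. For $|T|=O(1)$ the test takes constant time. For $j=0$ only the empty set passes.

Let $\nu=(15L)^k$ and $\sigma=ck\nu^m$, where $c$ is a sufficiently large constant. Define
$$\lambda_k=1,\qquad \lambda_{j-1}=\sigma^2c_0\lambda_j .$$

A *run* is a set of consecutive sites, and its *span* is its convex hull. For each run $T$ and $0\le j\le k$ we define a certificate $K_j(T)\subseteq T$. We call $T$ *$j$-good* if $K_j(T')$ passes the $(j,\lambda_j)$-test for every prefix $T'$ of $T$, including $T$ itself.

Let $K_0(T)$ consist of the first site of $T$, if there is one. For $j\ge1$, cut $T$ from left to right into *blocks* $B_1,\dots,B_h$ and a possibly empty *tail* $Z$. Each block is the shortest run that starts at the first unused site and is not $(j-1)$-good. The tail is $(j-1)$-good.

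Let $B^\circ$ be the block $B$ without its last site. Then $B^\circ$ is $(j-1)$-good, while $K_{j-1}(B)$ fails the $(j-1,\lambda_{j-1})$-test. Put
$$R(B)=K_{j-1}(B)\cup K_{j-1}(B^\circ)\cup\{\max B\},\qquad R(Z)=K_{j-1}(Z).$$
Let $K_j(T)$ be the union of $R(Z)$ and the sets $R(B)$ of the first $L$ and the last $3L$ blocks. By induction, $|K_j(T)|\le(15L)^j\le\nu$.

**Lemma 3.3** *Let $T$ be $j$-good. Every family $F$ of at most $k$ $c_0\lambda_j$-trajectories that serves $K_j(T)$ has a rerouting, within the span of $T$, that consists of $c_0\lambda_0$-trajectories and serves $T$.*

**Proof:** We use induction on $j$. A $0$-good run is empty. Let $j\ge1$ and $\lambda=c_0\lambda_j$, and let $R$ be the union of $R(Z)$ and all the sets $R(B_i)$. Steps 1 and 2 reroute $F$ into $\lambda_{j-1}$-trajectories that serve $R$. If $h\le4L$, then $R=K_j(T)$ and we skip them.

No set $R(B_i)$ can be served by fewer than $j$ $\lambda_{j-1}$-trajectories. So Lemma 3.2 applies to the union $U$ of any $L$ consecutive sets $R(B_i)$, for trajectories with any bound between $1$ and $\lambda_{j-1}$. By the *gap* of $U$ we mean a longest interval between consecutive elements of $U$. Its length is at least $1/\nu$ times that of the span of $U$, and its interior contains no site of $R$.

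*Step 1: a family $G$ of $j$ trajectories that serves $R$.* Let $p=\lfloor h/L\rfloor$, and let $U_i$ be the union of the $i$th group of $L$ sets $R(B)$. Put $W_i=U_i\cup U_{i+1}$ for $i\le p-2$, and let $W_{p-1}$ be all of $R$ from $U_{p-1}$ onward. Each $W_i$ lies in $K_j(T')$ for some prefix $T'$. It is therefore served by a family $G_i$ of $j$ $\lambda$-trajectories.

For $2\le i\le p-1$, apply Lemma 3.2 on $U_i$ to match $G_{i-1}$ with $G_i$. Blend the matched pairs over the gap of $U_i$. This produces $j$ $\sigma\lambda$-trajectories, which we call $G$. Every site of $R$ at which $G$ follows $G_i$ belongs to $W_i$, so $G$ serves $R$.

*Step 2: inserting $G$ into $F$.* Let $U=U_1$, and let $U'$ be the union of the last $L$ sets $R(B)$. Let $I$ and $I'$ be their gaps, and let $H$ be the convex hull of $I\cup I'$. Both $F$ and $G$ serve $U$ and $U'$, so Lemma 3.2 gives two injections $\pi,\pi':G\to F$. For each $g\in G$, form the trajectory that starts as $\pi(g)$, blends into $g$ over $I$, and blends into $\pi'(g)$ over $I'$.

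It remains to connect $F\setminus\pi(G)$ on the left to $F\setminus\pi'(G)$ on the right. Consider the bipartite graph formed by the two matchings. In each component, both matchings miss the same number of members of $F$. Pair the missed members within components. By the triangle inequality, each pair is $O(k\sigma\lambda)$-close on the span of $U\cup U'$. This span has length at most $(\nu+1)|H|$, so the pair is $O(k\nu^m\sigma\lambda)$-close on $H$. Blend each pair over $H$.

The result is a rerouting of $F$ with $m$th derivatives at most $\sigma^2\lambda=\lambda_{j-1}$. The sites of $R$ before $I$ and after $I'$ lie in $K_j(T)$ and are served by $F$. Those in between are served by $G$.

*Step 3: restoring the other sites.* Each run $B_i^\circ$, and the tail $Z$, is $(j-1)$-good, and the current family serves its certificate. Apply the induction hypothesis to each of these runs separately, always starting from this same family. The spans are disjoint, so the reroutings can be concatenated, with relabeling between spans. The bound $c_0\lambda_0$ is pointwise and therefore survives concatenation. The last sites of the blocks lie outside all these spans and remain served. □

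Serving constrains a trajectory only at the sites. To cover the points between sites, we must move from one family of polynomials to the next without uncovering anything. This is the only place where the factor $\rho_d$ arises.

**Lemma 3.4** *Let $F$ and $G$ be families of $j\le k$ polynomials each, such that any two members of $F\cup G$ are within $D$ on an interval $I$. Measure covering radii in a norm $|\cdot|$ that is the maximum norm or comes from an inner product. For every $r>0$ there are $j$ trajectories on $I$ that start as $F$, end as $G$ in some order, and cover with radius $\rho_dr$ every point with time in $I$ that both $F$ and $G$ cover with radius $r$. Each such trajectory $h$ satisfies*
$$\|(h-f)^{(i)}\|\le(2k)^{O(1)}D/|I|^i\qquad(f\in F,\ 0\le i\le m).$$

**Proof:** Let $d\ge3$. Choose a subinterval of length $\Omega(|I|/k^2)$ on which, for each $f\in F$ and $g\in G$, the inequality $|f-g|\le2r$ always holds or always fails. We follow $F$ before this subinterval and $G$ after it. As in [13], take a maximal matching among the pairs for which the inequality holds.

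Divide the subinterval into thirds. In the first third, blend each matched $f$ into $(f+g)/2$, where $g$ is its partner. In the second, blend the unmatched members of $F$ into those of $G$, in any order. In the third, blend each $(f+g)/2$ into $g$.

During the first third, every member of $F$ has a trajectory within $r$ of it. During the last third, so does every member of $G$. In the middle third, suppose a point is covered by $f\in F$ and $g\in G$. Then $|f-g|\le2r$, so by maximality one of the two is matched and has a trajectory within $r$. Thus radius $2r$ always suffices.

Now let $d=2$, and scale so that $|\cdot|$ is the absolute value. Choose a subinterval of length $\Omega(|I|/k^2)$ on which the order of the polynomials does not change. Write $f_1\le\dots\le f_j$ and $g_1\le\dots\le g_j$, and put $q_i=\max(f_i,g_i)$. If $f_a$ and $g_{a'}$ cover a point with radius $r$, then so does $q_{\min(a,a')}$.

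Blend $f_1$ into $q_1$, then $f_2$ into $q_2$, and so on. Consider the $i$th blend and a point $(t,x)$ covered by $f_a$ and $q_{a'}$. If $a>i$ or $a'<i$, then one of these two polynomials is currently being followed. Otherwise
$$x-r\le f_a\le f_i\le q_i\le q_{a'}\le x+r$$
at time $t$, and the blend itself covers the point. Finally, run the same procedure for $G$ in reverse.

In both cases we blend convex combinations of members of $F\cup G$ over intervals of length $|I|/(2k)^{O(1)}$. Markov's inequality gives the derivative bounds. □

**Lemma 3.5** *Let $\Lambda\ge1$. If at most $k$ $\Lambda$-trajectories serve all sites, then equally many $(2k)^{O(1)}\Lambda$-trajectories, with the same Taylor polynomials at $s_1$, cover $P$ with radius $\rho_d\rho$.*

**Proof:** By Lemma 3.1, the Taylor polynomials at a site $s$ cover $X_s$ with radius $\rho$. We use them before the first site and after the last. Let $s<s'$ be consecutive sites, with families of Taylor polynomials $F$ and $G$.

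Suppose $s'-s>2$. No point has its time in $[s+1,s')$. Follow $F$ until $s+1$, and then blend each $J_sf$ into $J_{s'}f$ over $[s+1,s']$. These pairs are $O(\Lambda)$-close there.

Suppose $s'-s\le2$. Then both $F$ and $G$ cover all points with times in $[s,s']$. Choose $I\subseteq[s,s']$ of length $\Omega(1/k^2)$ on which each inequality $\|f-g\|\le2b$, for $f\in F$ and $g\in G$, always holds or always fails. Join $f$ and $g$ if it holds, or if they come from the same trajectory.

Each component of this graph has equally many members of $F$ and $G$, and they are within $O(k\Lambda)$ of each other on $I$. Each point with time in $I$ is covered by a member of $F$ and a member of $G$ in the same component. Follow $F$ before $I$, apply Lemma 3.4 to each component on $I$, and follow $G$ after $I$. □

## 4 The Algorithm

**Trajectories.** The algorithm is as follows.

1. Sort $P$ by time. Compute the run $T$ of all sites and the sets $Y_s$.
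2. Apply the $(k,1)$-test to $K_k(T')$ for each prefix $T'$ of $T$. If one of these sets fails, return the union of its sets $Y_s$.
3. Otherwise the last test gives $k$ $c_0$-trajectories that serve $K_k(T)$. Apply Lemma 3.3 and then Lemma 3.5, and return the result.

A set returned in Step 2 has no $(M,w)$-cover, because such a cover would consist of $1$-trajectories serving the failed set.

Step 1 takes $O(n\log n)$ time. In Step 2 we maintain $K_j$ as sites are appended. We run the procedure for $K_{j-1}$ on the current tail, restart it whenever a block closes, and store the first $L$ and last $3L$ sets $R(B)$. This costs $O(1)$ per site. In Step 3, each of the $k$ levels of Lemma 3.3 creates $O(1)$ polynomial pieces of bounded degree per block. Lemma 3.5 takes $O(1)$ time per site.

We have $\rho_d\rho\le\rho_d+\varepsilon/2$ and $\lambda_0=(2k)^{O(k^2)}$, and in our units $M=\eta/3^m$. This proves the following.

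**Theorem 4.1** *Fix $m\ge1$ and $d\ge2$. Given $n$ points in $\mathbb R^d$ and $M,w>0$, we can deterministically compute either a $(CM,(\rho_d+\varepsilon)w)$-cover, where $C=(2k)^{O(k^2)}/\varepsilon$, or a subset of $(k/\varepsilon)^{O(k)}$ points that has no $(M,w)$-cover. The running time is $O(n\log n)$, with a constant depending on $k,m,d$ and $\varepsilon$.*

**Arcs.** From now on $m=2$. We first replace the distance at a fixed time by the Euclidean distance to the graph. The *slope* of $f$ is $f'$.

**Lemma 4.2** *For all $k'$, $S$, $d$ and $\varepsilon$ there are constants $C_1,\tau>0$ with the following property. Let $X\subset\mathbb R^d$ be a nonempty finite set with earliest time $s_1$, and let $M,w>0$ satisfy $Mw\le\tau$. Let $\mathcal L_1,\dots,\mathcal L_j$, $1\le j\le k'$, be semialgebraic sets of lines of constant complexity. Call $f_1,\dots,f_j$* anchored *if $J_{s_1}f_a\in\mathcal L_a$ for all $a$. In $O(|X|\log|X|)$ time we can compute one of the following:*

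* *anchored $C_1M$-trajectories whose graphs cover $X$ with Euclidean radius $(\rho_d+\varepsilon)w$;*
* *$O(1)$ points of $X$ that cannot be covered with Euclidean radius $w$ by the graphs of anchored $M$-trajectories with $\|f_a'\|\le S$.*

**Proof:** We repeat Section 3 with $k=j$, measuring distances and slopes in the original coordinates. We use the version of Lemma 3.1 for lines. A line now serves a point if its slope has norm at most $S$ and it passes within $(1+\eta)w$ of the point. Note that $w/\delta=3\sqrt{Mw/\eta}$ tends to $0$ with $\tau$. The notation $o(\cdot)$ refers to this limit.

Suppose the graph of an $M$-trajectory with $\|f'\|\le S$ passes within $w$ of a point of $X_s$. It does so at a time within $2\delta+w\le3\delta$ of $s$, so $J_sf$ serves the point. Also, a line $q$ with $\|q'\|\le S$ that passes within $2w$ of $(t,x)$ satisfies $\|q(t)-x\|\le2(1+S)w$. Hence (S) holds with $b=2(1+S)$, and Lemmas 3.2 and 3.3 remain valid.

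After Step 2, we run one more test, on $K_j(T)\cup\{s_1\}$, with the added constraints $q_{a,s_1}\in\mathcal L_a$. A failed test gives the second outcome. Otherwise we apply Step 3 to the solution of this test. That step preserves the tangents at $s_1$.

Only the use of Lemma 3.4 within Lemma 3.5 needs a change. The lines in one component are within $O(w)$ of each other on an interval of length $\Omega(\delta)$, so their slopes differ by $o(1)$. Let $a$ be one of these slopes, and let $|v|_a$ be the distance from $(0,v)$ to the line spanned by $(1,a)$. This is an inner-product norm, and
$$\big|\,|v|_a-|v|_{a'}\big|\le\|v\|\,\|a-a'\|.$$
Apply Lemma 3.4 in this norm with $r=\rho w+o(w)$. The resulting trajectories have slopes $a+o(1)$. Consequently each point $(t,x)$ is within $\rho_d\rho w+o(w)$ of the tangent at time $t$ to some output graph. Over a time $O(w)$, that graph leaves its tangent by $O(Mw^2)=o(w)$. The constant $C_1$ does not depend on $\tau$, so a sufficiently small $\tau$ completes the proof. □

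We need two elementary facts about arcs.

*Choosing a time axis.* Let $\mathcal U$ consist of $k'(d-1)+1$ unit vectors, any $d$ of which are linearly independent. By compactness there is an $\alpha>0$ such that, for each unit vector $v$, at most $d-1$ members $u\in\mathcal U$ have $|u\cdot v|<2\alpha$. So for any $k'$ unit vectors $v$, some $u\in\mathcal U$ has $|u\cdot v|\ge2\alpha$ for all of them. An arc of curvature at most $\kappa$ whose unit tangents satisfy $|u\cdot v|\ge\alpha$ is a graph over the $u$-axis, with $\|f'\|\le1/\alpha$ and $\|f''\|\le\kappa/\alpha^3$. We extend $f$ linearly to $\mathbb R$. Conversely, the curvature of a graph is at most $\|f''\|$.

*Connectors.* Two oriented points at distance $D$ can be joined by an arc of curvature at most $1/\zeta$ and length $D+O(\zeta)$. Turn along a circle of radius $\zeta$ until the two directions agree, and then use a planar circle–segment–circle path [6].

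Now suppose $\ell\ge\operatorname{diam}P$ and $\kappa\ell\le\Theta$, where $\Theta\ge1$ is a constant. We may assume $w<\ell$, since otherwise any arc through a point of $P$ is a cover. Let $c_1$ be a sufficiently small constant.

*Case 1: $\kappa\ell\le c_1$.* Take $k'=k$, $S=1/\alpha$ and $M=\kappa/\alpha^3$. Every admissible arc turns by at most $c_1\le\alpha$, so any $k$ of them are graphs over a common $u\in\mathcal U$. For each $u\in\mathcal U$, apply Lemma 4.2 with unrestricted sets $\mathcal L_a$. If every call returns a subset, their union has no $(\kappa,\ell,w)$-cover.

Otherwise we have $k$ graphs of curvature $O(\kappa)$, which we trim. For one graph, consider the points it covers and their nearest points on it. These nearest points lie in a time interval of length at most $7\ell$, over which the tangent turns by $O(c_1)$. Let $y,y'$ be the first and last of them, nearest to $p,p'\in P$. The vectors $p-y$ and $p'-y'$ have length at most $3\ell$ and are normal to the graph. Projecting on the chord $yy'$ gives $\|y-y'\|\le\|p-p'\|+O(c_1\ell)$. So the arc from $y$ to $y'$ has length at most $(1+O(c_1))\ell\le(1+\varepsilon)\ell$.

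*Case 2: $c_1<\kappa\ell\le\Theta$.* Scale so that $\ell=1$. Every constant curvature bound is now $O(\kappa)$. We need only consider covers whose arcs have length exactly $1$ and lie within distance $3$ of a fixed point of $P$.

Let $a$ be a small constant with $1/a$ an integer. Cut each arc into subarcs of length $a$, and round their endpoints to a grid of mesh $a^2$. This gives $k$ polygonal paths. Each edge stays within $O(a^2)$ of its subarc, and its direction is within $O(a)$ of the tangents of the subarc. A *sketch* is any family of $k$ paths on this grid, within distance $4$ of the fixed point, each having $1/a$ edges of length $a\pm O(a^2)$. There are $O(1)$ sketches, and we try them all.

Suppose first that $w\ge c_2$, for a constant $c_2$ chosen below. Take $a$ small in terms of $\varepsilon$ and $c_2$. If some sketch covers $P$ with radius $(1+\varepsilon)w$, insert connectors with $\zeta=a^2$ at its corners and return it. Otherwise return one uncovered point for each sketch. This set has no $(\kappa,1,w)$-cover.

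Now suppose $w<c_2$. Put $k'=2k\lceil\Theta\rceil$, $S=1/\alpha$ and $M=\Theta/\alpha^3$. These determine $C_1$ and $\tau$. Choose constants $\xi$, $a$, $c_2$, in this order, each sufficiently small, with $1/\xi$ an integer.

Fix a sketch. Take a grid of cubes of side $\xi a$. For a cube $A$, let $A^+$ be $A$ enlarged by $\xi^2a$ on all sides. For an edge $e$, let $e^+$ be $e$ extended by $3\sqrt d\,\xi a$ at both ends. Its *excess* is $\sum_A|e^+\cap A^+|-|e^+|\ge0$. As in [12], consider the shifts of the grid by vectors in $\xi^2a\,\mathbb Z^d$. On average, a point lies in at most $(1+3\xi)^d$ enlarged cubes. We can therefore fix a shift for which the total excess is $O(\xi)$.

Call $e$ *relevant* to $A$ if it meets $A^+$. If the sketch comes from admissible arcs, it has two properties.

* A subarc that passes within $w$ of $A$ has a relevant edge, because $w+O(a^2)\le\xi^2a$.
* Each cube has at most $k'$ relevant edges. Indeed, each arc splits into $\lceil\Theta\rceil$ parts that turn by at most $1$. In one part, chords are at least half as long as the arcs they span. So its points near $A$ lie in a stretch of length $O(\xi a)<a$, which meets at most two subarcs.

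Discard the sketch if it violates the second property. For each cube $A$ that contains points of $P$, choose $u\in\mathcal U$ for the directions of the relevant edges. Apply Lemma 4.2 to $P\cap A$, with one trajectory per relevant edge $e$. Let $\mathcal L_e$ consist of the lines that differ from the line of $e$ by $O(a)$ in slope and by $O(a^2)$ in position at time $s_1$. The constants are chosen so that the extended subarcs are anchored whenever the sketch comes from admissible arcs. If $A$ has no relevant edge, return any point of $P\cap A$ instead.

A subset returned for a cube cannot be covered with radius $w$ by admissible arcs that have this sketch. So if every remaining sketch yields a subset, the union of these subsets has no $(\kappa,1,w)$-cover.

Otherwise some sketch succeeds in every cube. Near $A$, the graph computed for $(e,A)$ differs from the line of $e$ by $O(a)$ in slope and $O(a^2)$ in position. Let $e_A\subseteq e^+$ be the intersection of this line with $A^+$, and keep only the part of the graph over the time range of $e_A$. Since $3w+O(a^2)\le\xi^2a$, these parts still cover $P\cap A$.

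We join the parts along each path of the sketch. Cut $e^+$ at the endpoints of the segments $e_A$, which gives $O(1/\xi)$ elementary segments. If $\mu$ parts lie along an elementary segment, traverse the corresponding pieces one after another, returning between them by connectors with $\zeta=a^2$. If $\mu=0$, cross the segment by a connector. Since $\mu\le2^d$, the length spent on $e$ is at most
$$(1+O(a))\big(|e^+|+2\,\mathrm{excess}(e)\big)+O(a^2/\xi).$$
Passing to the next edge costs $O(\xi a)$. Each path therefore becomes an arc of length $1+O(\xi)+O(a/\xi)\le1+\varepsilon$ and curvature at most $\max(C_1M,a^{-2})$. This proves our main result for arcs.

**Theorem 4.3** *Fix $k$, $d\ge2$, $\Theta$ and $\varepsilon$. There is a constant $C$ and a deterministic $O(n\log n)$-time algorithm with the following guarantee. Given a set $P$ of $n$ points in $\mathbb R^d$ and $\kappa,\ell,w>0$ with $\ell\ge\operatorname{diam}P$ and $\kappa\ell\le\Theta$, it returns either a $(C\kappa,(1+\varepsilon)\ell,(\rho_d+\varepsilon)w)$-cover of $P$, or $O(1)$ points of $P$ that have no $(\kappa,\ell,w)$-cover.*

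Both theorems can be used to minimize the radius. Let $w^*$ be the infimum of the feasible radii, let $\Delta=\operatorname{diam}P$, and choose $0<w_0\le\Delta/4$. For $w\ge\Delta$ the algorithm must return a cover. If it returns none for $w_0$, binary search over the values $w_0(1+\varepsilon)^i$ finds two consecutive values such that the smaller yields a subset and the larger a cover. Thus $O(\log\log(\Delta/w_0))$ calls give radius at most $(\rho_d+O(\varepsilon))\max(w^*,w_0)$.

## 5 Lower Bounds

In this section $d=3$ and $m=2$. We first show that certificates must lose in both radius and smoothness.

**Proposition 5.1** *Use the Euclidean norm. In each of the following cases, for every $N$ there are $P$ and $M,w>0$ such that every $N$ points of $P$ have an $(M,w)$-cover, but $P$ has no $(CM,rw)$-cover:*

*(a) $k\ge2$, $r<2\cos(\pi/2k)$, and $C$ is arbitrary;*

*(b) $k\ge5$, $C=k/7$, and $r$ is arbitrary.*

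**Proof:** (a) Let $w=1$ and $T=N+1$. Take a regular $2k$-gon of side $2$, whose sides form two perfect matchings. The polygon is at rest during $[0,T]$. During $[-1,0]$ the pairs of the first matching move smoothly into place along their normals, from far away. During $[T,T+1]$ the pairs of the second move out in the same way. Moving outward decreases no distance, so any three vertices always include two at distance at least $4\cos(\pi/2k)$. Let $P$ sample all vertices with a small time step $\gamma$.

Any $N$ points miss an open unit interval in $[0,T]$. Over that interval, blend the midpoints of the first matching into those of the second. The resulting $M$ depends only on $k$.

In a $(CM,r)$-cover, each trajectory covers exactly two vertices at each sample time. Its speed is therefore bounded independently of $\gamma$. For small $\gamma$ it cannot change its pair, since it would then be within $r+o(1)$ of three vertices. But the pairs at the two ends are different.

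(b) Identify $\mathbb R^2$ with $\mathbb C$. Let $\omega=\pi/k$ and $f_a^\pm(t)=e^{i\omega(2a\pm t)}$ for $0\le a<k$. The two families occupy the same points at integer times. Sample $f^+$ at times $-\gamma,0,1,\dots,T$ and $f^-$ at time $T+\gamma$. For large $T$, any $N$ points miss a long interval, and blending there gives $M=2\omega^2$.

Let $\gamma\to0$ and $w=o(\gamma)$. Suppose $k$ trajectories with acceleration at most $kM/7<\omega$ cover $P$ with radius $rw$. Each takes exactly one point $z_t$ at each sample time. Fix one of them. The samples at $-\gamma$ and $0$ give $f'(0)=i\omega z_0+o(1)$. The possible ratios $z_{t+1}/z_t$ are odd powers of $e^{i\omega}$, and these are at least $2\sin\omega>\omega+\omega^2$ apart. Taylor's theorem gives $z_1/z_0=e^{i\omega}$. Since $|z_{t+1}-2z_t+z_{t-1}|\le\omega+o(1)$ and $|e^{i\omega}-2+e^{-i\omega}|\le\omega^2$, all the ratios equal $e^{i\omega}$. The samples at the right end similarly force $z_T/z_{T-1}=e^{-i\omega}$, a contradiction. □

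We now turn the rigidity in part (a) into computational hardness. We use the following consequence of a theorem of Marx [14], applied to cubic expanders. An instance consists of a cubic graph $H=(V,E)$, disjoint sets $V_a\subseteq\{1,\dots,n_0\}$ for $a\in V$, and sets $E_e\subseteq V_a\times V_b$ for $e=ab\in E$. Under ETH, no algorithm running in time $g(H)n_0^{o(|E|/\log|E|)}$ decides whether there are $u_a\in V_a$ with $(u_a,u_b)\in E_{ab}$ for every edge $ab$. By duplicating elements, we may assume that all these sets have at least two members.

Use the maximum norm, and fix $1\le r<2$ and a computable function $C$. Let $k=4(|V|+|E|)+|E|$ and $\Lambda=C(k)M$, where $M$ is a large absolute constant.

**Diamonds.** A *diamond* has four vertices, at offsets $(\pm2,0)$ and $(0,\pm2)$ from its center. In *phase* $\chi\in\{\pm1\}$ they are split into the pairs $\pm\{(2,0),(0,2\chi)\}$. The unit balls at $\pm(1,\chi)$ cover these pairs and also the *corners* $\pm(2,2\chi)$. In phase $-\chi$, each of these corners is at distance $4$ from a vertex of each pair. We *release* a diamond by omitting the vertices $(0,\pm2)$ for one time unit. The balls can then slide vertically to either phase.

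We use two diamonds. The center of $D_0$ is the origin. The center of $D_1$ is normally *parked* at $(10,0)$, and it can *dock* at $(4,4\chi)$ by moving via $(10,4\chi)$. The vertices of each diamond always have distance at least $4$ from the center of the other. A point at distance less than $4$ from two adjacent vertices of a diamond is at distance less than $4$ from its center. Hence:

(∗) No ball of radius less than $2$ contains three of the eight vertices.

**Wires.** A *wire* consists of two such diamonds over a time interval $[0,T]$. It has *gates* $g_1<\dots<g_h$, $h\ge2$, which are multiples of $20$ in $[20,T-20]$. Put $\chi_i=(-1)^i$. For $i<h$, release $D_{i\bmod2}$ during $(g_i-6,g_i-5)$. Its phase from then through gate $i+1$ is called *bit $i$*.

For $1<i<h$, the diamond $D_1$ is docked at $(4,4\chi_i)$ during $[g_i-1,g_i+1]$, with smooth motions of duration $2$ before and after. The *probe position* of gate $i$ is the common corner $(2,2\chi_i)$. At gates $1$ and $h$, the diamond $D_1$ stays parked, and the probe position is the corner $(2,2\chi_i)$ of the diamond holding bit $1$ or bit $h-1$, respectively.

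Gate $i$ is *satisfied* if bit $i-1$ or bit $i$ exists and equals $\chi_i$. Each of the $h-1$ bits satisfies exactly one gate. So some gate is always unsatisfied, and the bits can be chosen to leave only one prescribed gate unsatisfied.

The points of the wire are the vertices present at all multiples of a step $\gamma$, where $1/\gamma$ is a large even integer depending only on $k$ and $r$. We also add *probes*, which are points at the probe positions at times specified next.

**The instance.** Let $y_u=u+4n_0u^2$, so that $y_u+y_v$ determines $\{u,v\}$. At each $a\in V$, assign the three incident edges distinct numbers $o(a,e)\in\{-1,0,1\}$.

* Wire $a$ has a gate $g=40y_u$ for each $u\in V_a$, with three probes, at times $g-1$, $g$ and $g+1$.
* Wire $e=ab$ has a gate $g=20(y_u+y_v)$ for each $(u,v)\in E_e$, with one probe, at time $g+(o(a,e)+o(b,e))/2$.

Choose generic points $z_a\in(2\mathbb Z)^2$, depending only on $H$, and put $z_{ab}=(z_a+z_b)/2$. These points are a generic projection of vertices and edge midpoints of a simplex. So they are distinct, and their only collinear triples are $z_a,z_{ab},z_b$. Translate each wire $x\in V\cup E$ by $Rz_x$, where $R$ is large. We have $T=O(n_0^3)$ and $n=O(kT/\gamma)$, and it will suffice to take $R$ to be a function of $H$ times a polynomial in $T$.

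**A solution gives an $(M,1)$-cover.** Use four trajectories per wire, leaving unsatisfied only the gate named by the solution. For $e=ab$, consider the remaining probe of wire $e$, and the remaining probes of wires $a$ and $b$ with offsets $o(a,e)$ and $o(b,e)$. Their times satisfy $t_a+t_b=2t_e$ and are at least $1$ apart. A linear motion passes through $Rz_a,Rz_e,Rz_b$ at these times. Adding three bumps of constant size makes it hit the probes. This uses one more trajectory per edge.

**A $(\Lambda,r)$-cover gives a solution.** A trajectory *touches* a wire at a sample time if it covers one of the wire's points at that time. If it touches one wire at two times, its speed on $[0,T]$ is $O(1/\gamma+\Lambda T)$. For large $R$ it then touches no other wire, and we call it a *resident* of that wire. All other trajectories are *visitors*.

On $[0,T]$, a visitor is within $\Lambda T^2$ of a linear motion, with velocity $v$ say. When it touches wire $x$, this motion is within $D=20+\Lambda T^2$ of $Rz_x$. So for large $R$, any three wires that it touches have collinear points $z_x$. It therefore touches at most three wires, and if it touches three, they are $a$, $e=ab$ and $b$. In that case the touching times satisfy $\|v\|\,|t_a+t_b-2t_e|\le4D$, while $\|v\|T\ge R-2D$. For large $R$ this gives
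$$|t_a+t_b-2t_e|<1.\tag{1}$$

Call a sample time *clean* for a wire if no visitor touches the wire then. All but at most $k$ sample times are clean. At a clean parked time, the four vertices with offsets $(\pm2,0)$ need four different trajectories. So each wire has at least four residents.

Suppose a wire has exactly four. By (∗), at a clean time each resident covers exactly two vertices, except that during a release two residents cover one vertex each. The residents thus have speed $O(1+\Lambda)$. Choose $\gamma$ so that residents and vertices move less than $(2-r)/2$ in time $(k+1)\gamma$. By (∗), a resident then keeps its pair from one clean time to the next, unless its diamond is released. The pairs lie within single diamonds at parked times, so the bits are well defined.

At a probe time each resident is at distance less than $2$ from both vertices of its pair. So no resident covers a probe of an unsatisfied gate. Fix such a gate. Its probes are covered by distinct visitors.

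Set aside four residents per wire, leaving $|E|$ *extra* trajectories. Give vertex wires weight $3$ and edge wires weight $1$, for a total of $3|V|+|E|=3|E|$. If a wire has an extra resident, charge its whole weight to that resident. Otherwise charge one unit for each probe of its fixed gate to a visitor covering that probe.

No extra trajectory receives more than $3$, so each receives exactly $3$. Hence the unit of each edge wire $e=ab$ goes to a visitor that is also charged by $a$ and $b$. These visitors are distinct, so they are all the extra trajectories, and every wire has exactly four residents. The fixed gate of wire $a$ defines $u_a\in V_a$, and that of wire $ab$ defines $(u,v)\in E_{ab}$. By (1),
$$40\,|y_{u_a}+y_{u_b}-y_u-y_v|<5.$$
So $(u_a,u_b)=(u,v)$, and we have a solution.

**Euclidean distances.** An $(M,1)$-cover in the maximum norm is a Euclidean $(\sqrt2M,\sqrt2)$-cover. A Euclidean cover is also a cover in the maximum norm with the same parameters. So the same instance has a Euclidean gap of $r/\sqrt2$.

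For arcs, stretch time by a large factor $A$, and put $\kappa=\sqrt2M/A^2$ and $\ell=2AT$. Then $\ell\ge\operatorname{diam}P$ and $\kappa\ell\le1$, and a solution gives a $(\kappa,\ell,\sqrt2)$-cover. Conversely, the arcs of a $(C(k)\kappa,2\ell,r)$-cover turn by $o(1)$ as $A$ grows. An arc that covers points at two sample times is nearly parallel to the time axis. After undoing the stretch, it extends to an $O(\Lambda)$-trajectory that covers the same points with radius $r+o(1)$. An arc that covers points at only one time can be treated as a visitor: any three wires it touches are collinear, and (1) holds trivially. The argument above therefore applies, with slightly larger $r$ and a constant multiple of $\Lambda$. Again, $A$ can be taken to be a function of $H$ times a polynomial in $T$.

Since $k=O(|E|)$, and $n$ is at most a function of $k$ times $n_0^3$, we obtain the following.

**Theorem 5.2** *Assume ETH. Let $d=3$ and $m=2$, let $C\ge1$ be a computable function, and let $r\ge1$ be a constant. No algorithm running in time $g(k)n^{o(k/\log k)}$ distinguishes*

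*(a) sets that have an $(M,w)$-cover from sets that have no $(C(k)M,rw)$-cover, for $r<2$ in the maximum norm or $r<\sqrt2$ in the Euclidean norm;*

*(b) sets that have a $(\kappa,\ell,w)$-cover from sets that have no $(C(k)\kappa,2\ell,rw)$-cover, for $r<\sqrt2$, even when $\ell\ge\operatorname{diam}P$ and $\kappa\ell\le1$.*

Two gaps remain. For Euclidean distances in $\mathbb R^3$, we have placed the best radius factor of a near-linear algorithm between $\sqrt2$ and $2$. For trajectory certificates, the necessary loss in smoothness lies between $\Omega(k)$ and $(2k)^{O(k^2)}$ for fixed $\varepsilon$.
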